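# Exact Capacity and Optimal Certified Radii of Input-Convex Classifiers on Random Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Input-convex classifiers come with closed-form robustness certificates for one sensitive class, provided that they can fit the data. Pfrommer, Anderson, Piet and Sojoudi proved that they almost surely fit $M$ sensitive and $N$ non-sensitive uniform points of $[-1,1]^d$ when $M+N\le d$, and gave a lower bound on the probability otherwise. We determine this probability asymptotically. For $N=e^{\beta d}$ below the threshold at which the sample fills the cube, it equals $\exp(-M/M_*)+o(1)$ uniformly in $M$, with $M_*$ explicit down to its constant factor. For classes of equal size, the transition occurs near $1.29^d$ points. We also find the limit of the best achievable certified $\ell_p$-radius, normalized by $d^{1/p}$, for every $p\in[1,\infty]$. It is positive exactly in the interior of the separable phase. For arbitrary log-concave classes and norms, we give two-sided finite-sample bounds on the distribution of this radius.

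## 1 Introduction

In applications such as spam and malware filtering, an attacker gains only by moving an input out of one particular class. Pfrommer et al. [1] exploit this asymmetry by making the logit convex. A single tangent plane then certifies a ball around every input assigned to the sensitive class.

The price is that the other decision region must be convex. To show that this price is small in high dimensions, Theorem 3.10 of [1] considers independent uniform samples $X_1,X_2\subseteq[-1,1]^d$ of sizes $M,N$. It states that they can be fit with probability at least
$$1-\Big(1-\frac{M!\,N!}{(M+N)!}\Big)^d, \tag{1}$$
and with probability one if $d\ge M+N$. This does not say where fitting becomes impossible, nor how large the certificates of a fitted model can be. We answer both questions.

### 1.1 Problem Statement and Contributions

Let $X_1=\{x^{(1)},\dots,x^{(M)}\}$ be the sensitive class and $X_2=\{y^{(1)},\dots,y^{(N)}\}$ the other class. Unless stated otherwise, all points are independent and uniform on $[-1,1]^d$. Put $K=\operatorname{conv}(X_2)$. The pair $(X_1,X_2)$ is *convexly separable* if $X_1\cap K=\emptyset$, which is equivalent to the definition in [1].

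**Contributions.**

1. We replace (1) by the limit law $\exp(-M/M_*)+o(1)$, where $M_*=c(\beta)\,d^{(3t(\beta)+1)/2}e^{\psi(\beta)d}$ and $c,t,\psi$ are given by one-dimensional integrals (Theorem 3.4).
2. We determine the optimal certified $\ell_p$-radius to first order, for all exponential sample sizes and all $p$ (Theorem 3.2). The underlying bounds hold for all log-concave classes (Theorem 3.1).
3. We derive limit laws for fitting all labelings of a sample, and for the feature map $x\mapsto(x,|x|)$ of [1] (Corollaries 3.5 and 3.6).

Proofs are collected in the appendix.

### 1.2 Related Works

**Input-convex neural networks.** The architecture is due to Amos et al. [2]. Chen et al. [3] showed that it represents maxima of affine functions, which we use in Proposition 2.2. Anderson et al. [4] compute tight asymmetric certificates for a given network. Our question is how large a certificate any convex model can have on given data.

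**Separation of random points.** A single hyperplane separates about $2d$ randomly labeled points [5]. Bárány and Füredi [6] located the exponential threshold for convex position in the Euclidean ball. Stochastic separation theorems [7, 8] cover exponentially many points in the cube by using Fisher discriminants, and so already go far beyond (1). They give sufficient conditions for convex separability, which fall exponentially short of the threshold (Section 4).

**Random polytopes.** The closest earlier work is that of Dyer, Füredi and McDiarmid [9], who found the exponential sample size at which $K$ fills the cube. We borrow their use of the Cramér transform $I$ and their union bound over facets. Their method gives our exponent $\psi(\beta)$ when $t(\beta)\le1$. For $t(\beta)>1$, which includes classes of equal size, it gives only one side.

Recent work compares $I$ with half-space depth much more precisely [10, 11, 12], and the level $\log N-\frac32\log d$ that governs our result appears in [11]. Together with [13], this locates the sample size needed to capture a given point, up to polynomial factors. Our problem requires the exponentially small volume of $K$ up to a factor $1+o(1)$, both in mean and in probability.

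We use two further ideas from the literature. The first is Vitale's Brunn–Minkowski argument for random sets [14], which we apply conditionally. The second is the relation between random hulls and lift zonoids [15]. Exact lift-zonotope formulas for the mean volume appear in [16, 17]. Lemma A.3 is a formula of this kind. We claim no novelty for it and include a proof for completeness.

### 1.3 Notations

Let $\mu$ be the uniform probability measure on $Q=[-1,1]^d$, and let $U$ be uniform on $[-1,1]$. The support function of a compact convex set $A$ is $h_A$, and $a\sim b$ means $a/b\to1$. Define
$$\Lambda(\theta)=\log\frac{\sinh\theta}{\theta},\qquad I(x)=\sup_{\theta\in\mathbb R}\{\theta x-\Lambda(\theta)\}.$$
The function $I$ is even, is smooth on $(-1,1)$, and tends to infinity at $\pm1$. It satisfies $I''\ge1$ and
$$\tfrac32x^2\le I(x)\le\log\frac{2}{1-|x|}. \tag{2}$$
These three bounds follow from $\Lambda''\le1$, from $\Lambda(\theta)\le\theta^2/6$, and from Chernoff's bound, respectively. With $\theta=I'(x)$, put
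$$\omega(x)=\theta^2\Lambda''(\theta)=1-\theta^2/\sinh^2\theta.$$
This extends to a continuous map $[-1,1]\to[0,1]$. On vectors, $I$ and $\Lambda$ denote sums over coordinates, and $C_a=\{x:I(x)\le a\}$.

Let $\beta_0=\mathbb E I(U)$, the filling threshold of [9]. For $\beta\in(0,\beta_0)$ there is a unique $t=t(\beta)>0$ such that the probability measure $\kappa(dx)\propto e^{-tI(x)}dx$ on $(-1,1)$ has $\mathbb E_\kappa I=\beta$. Set
$$s^2=\operatorname{Var}_\kappa I,\qquad w=\mathbb E_\kappa\,\omega,\qquad \psi(\beta)=-t\beta-\log\mathbb E e^{-tI(U)}.$$
These are smooth positive functions of $\beta$. We have $\psi'=-t$, and $\psi$ decreases from $\infty$ to $0$. Put $\psi(0)=\infty$, and $\psi(\beta)=0$ for $\beta\ge\beta_0$.

## 2 Input-Convex Classifiers

**Definition 2.1.** An *input-convex classifier* predicts class 1 when $g(x)>0$ and class 2 otherwise, where $g\colon\mathbb R^d\to\mathbb R$ is convex. It is an *input-convex ReLU network* if $g$ is a ReLU network with nonnegative weights out of its hidden units and arbitrary affine connections from the input to each layer. A *feature-convex classifier* uses $g\circ\varphi$ in place of $g$, for a Lipschitz feature map $\varphi$.

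Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. At a point with $g(x)>0$ and nonzero subgradient $v$, the certificate of [1, Theorem 3.1] is $r(x)=g(x)/\|v\|_*$. No perturbation of smaller norm changes the prediction. Define
$$R=\min_{i\le M}\operatorname{dist}(x^{(i)},K),$$
and write $R_p$ when the norm is $\ell_p$. Convex separability means that $R>0$. Standard convex duality identifies $R$ as the best radius that can be certified on all of $X_1$.

**Proposition 2.2.** *An input-convex classifier that is correct on $X_2$ assigns class 2 to some point at distance $R$ from $X_1$. Conversely, if $R>0$, some input-convex ReLU network fits the data and has $r(x^{(i)})\ge R$ for every $i$ and every choice of subgradient.*

## 3 Certification and Capacity of Input-Convex Classifiers

Section 3.1 determines the size of $R$. Section 3.2 gives the limit law for the event $R>0$.

### 3.1 Optimal Certified Radii

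For an integrable random vector $Y$ and $\delta\in(0,1]$, the *zonoid region* [15] is the compact convex set
$$Z_\delta=\{\mathbb E[Yf(Y)]:0\le f\le1/\delta,\ \mathbb Ef(Y)=1\}.$$
It shrinks as $\delta$ grows, and its support function is the tail mean
$$h_{Z_\delta}(u)=\inf_{a\in\mathbb R}\big\{a+\delta^{-1}\mathbb E(u^\top Y-a)_+\big\}. \tag{3}$$
We always take $Y$ to have the law of class 2.

**Theorem 3.1.** *Let $X_1$ and $X_2$ be independent i.i.d. samples from laws $\mu_1$ and $\mu_2$ with log-concave densities on $\mathbb R^d$. Let $B$ be the unit ball of any norm. If $N\ge9d$, $r\ge0$ and $\varepsilon\in(0,1)$, then*
$$1-\varepsilon-M\mu_1(Z_{\varepsilon/N}+rB)\ \le\ \mathbb P(R>r)\ \le\ \exp\big(-M\mu_1(Z_{9d/N}+rB)\big)+2^{-d}.$$

The same deterministic quantity controls both sides, at levels that differ only by the factor $9d/\varepsilon$.

We now return to uniform data. Let $D(\xi)$ be the relative entropy of the law of $\xi$ with respect to that of $U$. Define
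$$\rho_p(\alpha,\beta)=\inf\big\{\|\xi-\zeta\|_{L^p}:D(\xi)\le\alpha,\ \mathbb EI(\zeta)\le\beta\big\},$$
where $(\xi,\zeta)$ ranges over pairs of $[-1,1]$-valued random variables.

**Theorem 3.2.** *Let $p\in[1,\infty]$. If $d^{-1}\log M\to\alpha$ and $d^{-1}\log N\to\beta$ with $\alpha,\beta\in(0,\infty)$, then*
$$d^{-1/p}R_p\to\rho_p(\alpha,\beta)\quad\text{in probability}.$$
*Moreover, $\rho_p(\alpha,\beta)>0$ if and only if $\alpha<\psi(\beta)$.*

Thus, whenever $\alpha<\psi(\beta)$, the closed-form certificate can reach a constant fraction of the diameter of the cube at every sensitive training point.

**Remark 3.3.** For $p=\infty$ the best $\zeta$ is a soft thresholding of $\xi$. By the Gibbs variational principle, $\rho_\infty(\alpha,\beta)$ is therefore the infimum of those $\rho\in[0,1]$ for which
$$\sup_{\tau\ge0}\Big\{-\tau\beta-\log\Big(\rho+\int_0^{1-\rho}e^{-\tau I(z)}dz\Big)\Big\}\le\alpha.$$

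### 3.2 Exact Representation Power

**Convex separability in high dimensions.** For real $N$ with $\beta=d^{-1}\log N\in(0,\beta_0)$, define
$$M_*(d,N)=t\,s\sqrt{2\pi d}\,\Big(\frac{\sqrt{2\pi w}}{e}\,d^{3/2}\Big)^{t}e^{\psi(\beta)d},$$
with $t,s,w$ evaluated at $\beta$. The following is our main result.

**Theorem 3.4.** *Let $J\subset(0,\beta_0)$ be compact. As $d\to\infty$,*
$$\mathbb P\big((X_1,X_2)\text{ is convexly separable}\big)=\exp\Big(-\frac{M}{M_*(d,N)}\Big)+o(1),$$
*uniformly over all $M\ge1$ and all $N$ with $d^{-1}\log N\in J$.*

*Consequently, if $d^{-1}\log M\to\alpha$ and $d^{-1}\log N\to\beta$ with $\alpha,\beta\in[0,\infty)$, the probability tends to $1$ when $\alpha<\psi(\beta)$ and to $0$ when $\alpha>\psi(\beta)$.*

By Proposition 2.2, this is also the probability that some input-convex ReLU network fits the data.

**Fitting every labeling.** All labelings of a finite set can be fit exactly when the set is in convex position.

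**Corollary 3.5.** *Uniformly for $d^{-1}\log N\in J$, the probability that $N$ independent uniform points of $Q$ are in convex position is $\exp(-N/M_*(d,N))+o(1)$.*

**Effect of the feature map.** The feature map used in [1] multiplies the admissible size of class 2 by $2^d$.

**Corollary 3.6.** *Let $\varphi(x)=(x,|x|)$, with the absolute value taken coordinatewise. Uniformly for $M\ge1$ and $d^{-1}\log(2^{-d}N)\in J$, some feature-convex classifier with this map fits $(X_1,X_2)$ with probability $\exp(-M/M_*(d,2^{-d}N))+o(1)$.*

**Fixed dimensions.** If $N\le d$, then $K$ has measure zero, and separability is almost sure for every $M$. For larger $N$, the same tools give an explicit bound.

**Proposition 3.7.** *For $N>d$ and every integer $1\le k\le d$,*
$$\mathbb P\big((X_1,X_2)\text{ is not convexly separable}\big)\le M\frac{\binom Nk}{\binom dk}\big(\mathbb Ee^{-kI(U)}\big)^d\le M\frac{\binom Nk}{\binom dk}\Big(\frac{\pi}{6k}\Big)^{d/2}.$$

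## 4 Numerical Comparison

The decimal constants in this section come from quadrature and are not used in any proof.

For $M=N$, let $\beta_*$ solve $\psi(\beta_*)=\beta_*$, and put $t_*=t(\beta_*)$. Theorem 3.4 places the transition at
$$N\asymp d^{(3t_*+1)/(2t_*+2)}e^{\beta_*d},\qquad \beta_*\approx0.2556,\quad t_*\approx1.5.$$

| Argument | Range of $M=N$ shown to be separable |
|---|---|
| Theorem 3.10 of [1] | $d/2$ |
| Pairwise Fisher discriminants [8] | about $1.26^d$ |
| The bound $\mathbb P(x\in K)\le Ne^{-I(x)}$, as in [9] | about $1.28^d$ |
| Theorem 3.4, with matching converse | about $1.29^d$ |

At the size of the CIFAR-10 cats-dogs task ($d=3072$, $M=N=5000$), the lower bound (1) is below $10^{-3000}$. Proposition 3.7 with $k=2$ shows that uniform data of this size are separable with probability at least $1-10^{-889}$.

## 5 Conclusion

For the random data model of [1], we have found the limiting probability that a convex classifier fits the data, and the best radius it can certify. The radius is determined only to first order. The networks attaining it have size proportional to $Md$, and we have not shown that training finds them. The fluctuations of $R_p$ and the smallest sufficient network size are natural next questions.

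## Appendix A: Proofs and Supporting Results

Besides textbook probability, we use the following published facts.

* **(F1)** A measure $\nu$ with a log-concave density satisfies $\nu((1-\lambda)A+\lambda A')\ge\nu(A)^{1-\lambda}\nu(A')^\lambda$ for compact $A,A'$, and its linear images are log-concave. A real log-concave variable $W$ has mass at least $1/e$ on each side of its mean, and $\mathbb E|W-\mathbb EW|^3\le C(\operatorname{Var}W)^{3/2}$ for an absolute constant $C$. See [18].
* **(F2)** If laws with log-concave densities converge weakly to the standard normal law, their densities converge uniformly [19, Proposition 2].
* **(F3)** Minkowski averages of i.i.d. copies of an integrably bounded random compact convex set $A$ converge almost surely, in Hausdorff distance, to the set with support function $\mathbb Eh_A$ [20].
* **(F4)** If every closed half-space containing $z$ has class 2 probability at least $3d/N$, then $\mathbb P(z\notin K)\le2^{-d}$ [13, Theorem 14].
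* **(F5)** Uniformly for $b$ in compact subsets of $(0,\beta_0)$,
$$\mu(C_{bd})\sim \frac{e^{-d\psi(b)}}{t(b)s(b)\sqrt{2\pi d}}.$$
This is the sharp large deviation theorem of [21], applied to the nonlattice variable $-I(U)$.

### A.1 Certified radii

**Proof of Proposition 2.2.** A convex function that is nonpositive on $X_2$ is nonpositive on $K$. This proves the first claim.

Suppose $R>0$. By duality, there are $u_i$ with $\|u_i\|_*=1$ such that $\ell_i(x)=u_i^\top x-h_K(u_i)$ satisfies $\ell_i(x^{(i)})=\operatorname{dist}(x^{(i)},K)$. Let $g=\max_i\ell_i$. Then $g\le0$ on $K$ and $g(x^{(i)})\ge R$. Every subgradient of $g$ has dual norm at most one. At $x^{(i)}$ it is nonzero, because $x^{(i)}$ does not minimize $g$. Hence $r(x^{(i)})\ge R$.

To realize $g$ as a network, put $\ell_{M+1}=\ell_M$, $z_0=0$ and $z_i=\operatorname{ReLU}(z_{i-1}+\ell_i-\ell_{i+1})$. By induction, $z_i+\ell_{i+1}=\max_{j\le i+1}\ell_j$. So $g=z_M+\ell_M$. ∎

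**Proof of Theorem 3.1.** *Lower bound.* Put $m=\mu_1(Z_{\varepsilon/N}+rB)$. We claim that
$$\mathbb P\big(\mu_1(K+rB)>m\big)\le\varepsilon. \tag{4}$$
Otherwise there is $m'>m$ such that the event $A=\{\mu_1(K+rB)\ge m'\}$ has probability at least $\varepsilon$. For all $u$ and $a$,
$$\mathbb E[h_K(u)\mid A]\le a+\mathbb E\Big[\sum_j(u^\top y^{(j)}-a)_+\,\Big|\,A\Big]\le a+\frac N\varepsilon\,\mathbb E(u^\top Y-a)_+ .$$
By (3), the set with support function $\mathbb E[h_K\mid A]$ lies in $Z_{\varepsilon/N}$.

Let $\bar K_n$ be the Minkowski average of $n$ independent copies of $K$ conditioned on $A$. By (F1), $\mu_1(\bar K_n+rB)\ge m'$. By (F3), for each $\eta>0$ we eventually have $\bar K_n\subseteq Z_{\varepsilon/N}+\eta B$. Thus $\mu_1(Z_{\varepsilon/N}+(r+\eta)B)\ge m'$. Letting $\eta\downarrow0$ gives $m\ge m'$, a contradiction.

Now $R\le r$ holds exactly when some $x^{(i)}$ lies in $K+rB$. So (4) and a union bound give $\mathbb P(R\le r)\le\varepsilon+Mm$.

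*Upper bound.* Let $\delta=9d/N$, $z\in Z_\delta$ and $u\ne0$. Conditioned on its upper tail of probability $\delta$, the variable $u^\top Y$ is log-concave with mean $h_{Z_\delta}(u)\ge u^\top z$. By (F1),
$$\mathbb P(u^\top Y\ge u^\top z)\ge\delta/e>3d/N.$$
Hence $\mathbb P(z\notin K)\le2^{-d}$ by (F4).

Except with probability at most $\exp(-M\mu_1(Z_\delta+rB))$, some $x^{(i)}$ is within distance $r$ of a point $z\in Z_\delta$. Conditionally on such an $X_1$, the event $R>r$ forces $z\notin K$. ∎

From now on the data are uniform. If $f$ is admissible in the definition of $Z_\delta$, the entropy inequality gives
$$\theta^\top\mathbb E[Yf]-\Lambda(\theta)\le\mathbb E[f\log f]\le\log(1/\delta).$$
Therefore
$$Z_\delta\subseteq C_{\log(1/\delta)}. \tag{5}$$

For nonzero $x\in(-1,1)^d$ and $Y$ with law $\mu$, put
$$W_x=\nabla I(x)^\top(Y-x),\qquad\sigma(x)^2=\sum_i\omega(x_i)\le d,\qquad q(x)=\frac{e^{-I(x)}}{\sigma(x)\sqrt{2\pi}}.$$
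The next lemma collects standard consequences of exponential tilting. Compare [9, 12].

**Lemma A.1.**

*(a) For $a>0$ and $u\neq0$, there is $x'$ such that $I(x')=a$ and $\nabla I(x')$ is a positive multiple of $u$. Every $x\in C_a$ satisfies $\nabla I(x')^\top(x-x')\le-\frac12\|x-x'\|_2^2$.*

*(b) $\mathbb P(W_x\ge0)\ge\frac1{10}e^{-I(x)-2\sqrt d}$ and $\mathbb P(W_x\ge-2\sqrt d)\ge\frac1{10}e^{-I(x)}$.*

*(c) For fixed $a\in\mathbb R$, as $\sigma(x)\to\infty$, both $\mathbb P(W_x\ge a)$ and $\mathbb E(W_x-a)_+$ equal $(1+o(1))e^{-a}q(x)$, uniformly in $d$ and $x$.*

*Proof.* (a) The function $\tau\mapsto I(\nabla\Lambda(\tau u))$ is continuous, vanishes at $0$, and tends to infinity. Take $x'=\nabla\Lambda(\tau u)$ at a $\tau>0$ where it equals $a$. The inequality follows from $I''\ge1$.

(b) Let $\theta=\nabla I(x)$, and let $P_x$ have density $e^{\theta^\top y-\Lambda(\theta)}$ with respect to $\mu$. Then $d\mu=e^{-I(x)-W_x}dP_x$. Under $P_x$, the variable $W_x$ is a sum of independent centered log-concave variables with variances $\omega(x_i)\le1$. By (F1) and Chebyshev's inequality, it lies in each of $[0,2\sigma(x)]$ and $[-2\sigma(x),0]$ with probability at least $1/e-1/4>1/10$. Changing measure gives both bounds.

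(c) By (F1), the Lyapunov ratio of this sum is at most $C/\sigma(x)$. So $W_x/\sigma(x)$ is asymptotically standard normal under $P_x$. Let $f_x$ be the density of $W_x$ under $P_x$. By (F2), $\sigma(x)\sqrt{2\pi}f_x$ is bounded and tends to $1$ pointwise. Apply dominated convergence to
$$e^{-I(x)}\int_a^\infty(v-a)^je^{-v}f_x(v)\,dv,\qquad j=0,1.\qquad∎$$

**Lemma A.2.** *If $d^{-1}\log N$ has a finite limit larger than $b>0$, then $\mathbb P(C_{bd}\not\subseteq K)\le\exp(-e^{cd})$ for some $c>0$ and all large $d$.*

*Proof.* We follow [9]. By Lemma A.1(a) and (b), every half-space meeting $C_{bd}$ has measure at least $\delta=\frac1{10}e^{-bd-2\sqrt d}$. If $C_{bd}\not\subseteq K$, then the hyperplane through some $d$ sample points bounds an open half-space that meets $C_{bd}$ and contains no sample point. This has probability at most $2\binom Nd(1-\delta)^{N-d}$. Here $\log\binom Nd=O(d^2)$, while $N\delta$ grows exponentially. ∎

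**Proof of Theorem 3.2.** Let $B$ be the $\ell_p$-ball of radius $d^{1/p}$, so that $Q\subseteq B$. Put $m(b,\rho)=\mu(C_{bd}+\rho B)$. We first establish three properties, for $a,b>0$ and $\rho\ge0$.

(i) *If $m(b,\rho)\ge e^{-ad}$, then $\rho\ge\rho_p(a,b)$.*

Let $X$ be uniform on $Q\cap(C_{bd}+\rho B)$. Its relative entropy with respect to $\mu$ is at most $ad$. Measurably choose $X'\in C_{bd}$ with $X-X'\in\rho B$. Let $(\xi,\zeta)=(X_j,X'_j)$, where $j$ is an independent uniformly random coordinate. Convexity of relative entropy, and its superadditivity with respect to a product measure, give $D(\xi)\le a$. Also $\mathbb EI(\zeta)\le b$ and $\|\xi-\zeta\|_{L^p}\le\rho$.

(ii) *If $\rho>\rho_p(a,b)$, $a'>a$ and $b'>b$, then $m(b',\rho)\ge e^{-a'd}$ for large $d$.*

Take a feasible pair with $\|\xi-\zeta\|_{L^p}<\rho$, and take $d$ independent copies of it. By the law of large numbers, $(\xi_1,\dots,\xi_d)\in C_{b'd}+\rho B$ with probability $1-o(1)$. The data processing inequality for this event gives $ad\ge(1-o(1))\log(1/m(b',\rho))-\log2$.

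(iii) *For $\eta\in(0,1)$, we have $m((1-\eta)b,\rho+\eta)\ge m(b,\rho)^{1-\eta}$.*

This follows from (F1) and the inclusion
$$(1-\eta)(C_{bd}+\rho B)+\eta Q\subseteq C_{(1-\eta)bd}+(\rho+\eta)B.$$

*Continuity.* Apply (ii) with $(a',b')=(1+\eta)(a,b)$, then (iii), then (i). This gives
$$\rho_p\big((1-\eta^2)a,(1-\eta^2)b\big)\le\rho_p(a,b)+\eta.$$
Since $\rho_p$ is nonincreasing in each argument, it is continuous on $(0,\infty)^2$.

*Convergence.* Suppose $0\le\rho<\rho_p(\alpha,\beta)$. Choose $a>\alpha$ and $b>\beta$ with $\rho<\rho_p(a,b)$. By (i), $m(b,\rho)<e^{-ad}$. Theorem 3.1 with $\varepsilon=1/d$, together with (5), gives for large $d$
$$\mathbb P(R_p>\rho d^{1/p})\ge1-1/d-Me^{-ad}\to1.$$

Suppose instead that $\rho>\rho_p(\alpha,\beta)$. Choose $0<a<a'<\alpha$ and $0<b<b'<\beta$ with $\rho>\rho_p(a,b)$. By (ii), some $x^{(i)}$ lies in $C_{b'd}+\rho B$ with probability tending to one. By Lemma A.2, $C_{b'd}\subseteq K$ with probability tending to one. Together these events imply $R_p\le\rho d^{1/p}$.

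*Positivity.* If $\beta\ge\beta_0$, the pair $\xi=\zeta=U$ gives $\rho_p=0$. Let $\beta<\beta_0$. The law $\kappa$ has relative entropy $\psi(\beta)$, so taking $\xi=\zeta$ with law $\kappa$ gives $\rho_p=0$ for $\alpha\ge\psi(\beta)$.

Conversely, suppose $\rho_p=0$. By weak compactness and lower semicontinuity, some $\xi$ has $D(\xi)\le\alpha$ and $\mathbb EI(\xi)\le\beta$. The entropy inequality then gives
$$\alpha\ge-t\,\mathbb EI(\xi)-\log\mathbb Ee^{-tI(U)}\ge\psi(\beta).\qquad∎$$

### A.2 The mean volume

**Lemma A.3.** *If $N>d$ and $\Delta$ has the $\operatorname{Beta}(d+1,N-d)$ law, then $\mathbb E\mu(K)=\mathbb E\mu(Z_\Delta)$.*

*Proof.* Let $Y_1,Y_2,\dots$ be i.i.d. with law $\mu$. Almost surely no $d+1$ of them lie on a hyperplane and no $d+2$ lie on a sphere. For a set $S$ of $d+1$ indices, let $v_S$ be the volume of the corresponding simplex and $O_S$ its open circumscribed ball.

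Consider the zonotope $L_n=\frac1n\sum_{j\le n}[0,(1,Y_j)]\subset\mathbb R^{d+1}$. It is tiled by the projections of the lower facets of $\frac1n\sum_{j\le n}[0,(1,Y_j,\|Y_j\|_2^2)]$. This is the rhomboid tiling of [22].

A lower face corresponds to an affine function $\ell$ on $\mathbb R^d$. It is the sum of the generators with $\|Y_j\|_2^2<\ell(Y_j)$ and of the segments with $\|Y_j\|_2^2=\ell(Y_j)$. So there is one tile for each $S$, namely
$$\frac1n\sum_{j\le n:\,Y_j\in O_S}(1,Y_j)+\frac1n\sum_{j\in S}[0,(1,Y_j)].$$
Its volume is $d!\,v_S/n^{d+1}$. By the Glivenko–Cantelli theorem for balls, the first coordinate $z_0$ on this tile is $\mu(O_S)+o(1)$ as $n\to\infty$, uniformly in $S$. For continuous $F$, the strong law for U-statistics therefore gives
$$\int_{L_n}F(z_0)\,dz\to\frac1{d+1}\mathbb E\big[v_SF(\mu(O_S))\big].$$

By (F3), $L_n$ converges to the lift zonoid $\{(\mathbb Ef(Y),\mathbb E[Yf(Y)]):0\le f\le1\}$. Its section at height $\delta$ is $\delta Z_\delta$. Hence
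$$\mathbb E\big[v_SF(\mu(O_S))\big]=(d+1)\int_0^1F(\delta)\,\delta^d\operatorname{vol}(Z_\delta)\,d\delta.$$

The simplices whose circumscribed balls contain no sample point form the Delaunay triangulation of $K$. Thus
$$\mathbb E\operatorname{vol}(K)=\binom N{d+1}\mathbb E\big[v_S(1-\mu(O_S))^{N-d-1}\big].$$
Take $F(\delta)=(1-\delta)^{N-d-1}$, and note that $(d+1)\binom N{d+1}\delta^d(1-\delta)^{N-d-1}$ is the density of $\Delta$. ∎

**Proof of Proposition 3.7.** The probability is at most $M\,\mathbb E\mu(K)$. By (5) and Markov's inequality, $\mu(Z_\delta)\le\delta^{-k}(\mathbb Ee^{-kI(U)})^d$. Apply Lemma A.3 and the Beta moment formula
$$\mathbb E\Delta^{-k}=\binom Nk\Big/\binom dk. \tag{6}$$
Finally, (2) gives $\mathbb Ee^{-kI(U)}\le\int_0^\infty e^{-3kx^2/2}dx=\sqrt{\pi/(6k)}$. ∎

In the rest of the appendix, $\beta=d^{-1}\log N$, and $t,s,w,\psi,\kappa$ are evaluated at this $\beta$. To prove uniformity over $J$, it suffices to treat sequences along which $\beta$ converges in $(0,\beta_0)$. Note that $M_*=e^{d\psi+O(\log d)}$.

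Since $d\mu=e^{-d\psi+t(I-\beta d)}d\kappa^{\otimes d}$, for every real $a$ we have
$$\mu(E)\le e^{-d\psi+ta}\,\kappa^{\otimes d}(E)\qquad\text{whenever }E\subseteq C_{\beta d+a}. \tag{7}$$
By (F5) and $\psi'=-t$, we also have
$$\mu(C_{\beta d+a})\sim\frac{e^{-d\psi+ta}}{ts\sqrt{2\pi d}}\qquad\text{for }a=O(\log d). \tag{8}$$

**Lemma A.4.** *$M_*\,\mathbb E\mu(K)\to1$.*

*Proof.* Fix $\gamma>0$ and let $\delta=\gamma d/N$. We first show that
$$M_*\,\mu(Z_\delta)\to\gamma^{-t}. \tag{9}$$
Put
$$L=\log(1/\delta)+1-\tfrac12\log(2\pi wd),\qquad G=\{x\in(-1,1)^d:|\sigma(x)^2-wd|\le d^{3/4}\}.$$
Whenever $\sigma(x)^2\sim wd$, we have $q(x)\sim\delta e^{L-1-I(x)}$. Fix $\varepsilon>0$. We claim that for large $d$,
$$G\cap C_{L-\varepsilon}\subseteq Z_\delta,\qquad G\cap Z_\delta\subseteq C_{L+\varepsilon}. \tag{10}$$

For the second inclusion, let $x\in G$ have $I(x)>L+\varepsilon$, and put $\theta=\nabla I(x)$. Use (3) with $a=\theta^\top x-1$, and then Lemma A.1(c):
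$$h_{Z_\delta}(\theta)-\theta^\top x\le-1+\delta^{-1}\mathbb E(W_x+1)_+\le-1+(1+o(1))e^{-\varepsilon}<0.$$
So $x\notin Z_\delta$.

For the first inclusion, let $x\in G\cap C_{L-\varepsilon}$ and $u\ne0$. Take $x'$ from Lemma A.1(a) with $a=L-\varepsilon$, and put $\theta'=\nabla I(x')$. It suffices to show that $h_{Z_\delta}(\theta')\ge\theta'^\top x$. We use the fact that the conditional mean of $Y$ on any event of probability at least $\delta$ belongs to $Z_\delta$.

* Suppose $\|x-x'\|_2^2\ge4\sqrt d$. By Lemma A.1(b), the event $\{W_{x'}\ge-2\sqrt d\}$ has probability at least $e^{-L}/10\ge\delta$. Therefore $h_{Z_\delta}(\theta')\ge\theta'^\top x'-2\sqrt d\ge\theta'^\top x$, where the last step is Lemma A.1(a).
* Suppose $\|x-x'\|_2^2<4\sqrt d$. All but $o(d)$ coordinates of $x-x'$ are then $o(1)$, so uniform continuity of $\omega$ gives $\sigma(x')^2\sim wd$. By Lemma A.1(c), the event $\{W_{x'}\ge-1+\varepsilon/2\}$ has probability $(1+o(1))e^{\varepsilon/2}\delta\ge\delta$, and the conditional mean of $W_{x'}$ on it is $\varepsilon/2+o(1)>0$. Therefore $h_{Z_\delta}(\theta')\ge\theta'^\top x'\ge\theta'^\top x$.

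All estimates are uniform in $x$ and $u$, so (10) holds.

For large $d$, the sets $Z_\delta$ and $C_{L\pm\varepsilon}$ lie in $C_{\beta d}$. Hoeffding's inequality under $\kappa^{\otimes d}$, together with (7), gives
$$\mu(C_{\beta d}\setminus G)\le2e^{-d\psi-2\sqrt d}=o(1/M_*).$$
By (8), $M_*\mu(C_{L\pm\varepsilon})\sim\gamma^{-t}e^{\pm t\varepsilon}$. Letting $\varepsilon\downarrow0$ proves (9), with $t$ read as its limit along the sequence.

It remains to average over $\Delta$. Fix $\eta\in(0,1)$. The variable $\Delta$ is distributed as the $(d+1)$st smallest of $N$ uniform variables on $[0,1]$. Binomial tail bounds therefore give $\mathbb P(|N\Delta-d|>\eta d)\le e^{-cd}$ for some $c>0$ and all large $d$.

By (5) and (7), $\mu(Z_\Delta)\le e^{-d\psi}(N\Delta)^{-t}$. By (6) with a fixed integer $k\ge2t$ and Jensen's inequality, $\mathbb E(N\Delta)^{-2t}\le1$. By Cauchy–Schwarz, the event $|N\Delta-d|>\eta d$ thus contributes at most $e^{-d\psi-cd/2}=o(1/M_*)$ to $\mathbb E\mu(Z_\Delta)$.

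Outside that event, use monotonicity of $Z_\delta$ and (9) with $\gamma=1\pm\eta$. Let $\eta\downarrow0$ and apply Lemma A.3. ∎

### A.3 Concentration and the limit laws

Since $\mathbb E\mu(K)$ is exponentially small, it could in principle be carried by rare samples. The next lemma excludes this.

**Lemma A.5.** *$\mathbb E|M_*\,\mu(K)-1|\to0$.*

*Proof.* **Step 1: moving a typical point toward any $y\in Q$ lowers $I$.** Let $\xi$ have law $\kappa$. For $\lambda\in[0,\frac12]$ and $y\in[-1,1]$, the bound (2) gives
$$0\le I((1-\lambda)\xi+\lambda y)\le\log\frac4{1-|\xi|}. \tag{11}$$
The function $\phi(\lambda,y)=\mathbb EI((1-\lambda)\xi+\lambda y)$ is even and convex in $y$. Hence $\phi(\lambda,y)\le\phi(\lambda,1)$.

The variable $I'(\xi)$ is integrable, because $\int_0^1I'e^{-tI}=1/t$, and it has mean zero by symmetry. By convexity and monotone convergence,
$$\lim_{\lambda\downarrow0}\frac{\phi(\lambda,1)-\beta}{\lambda}=\mathbb E[I'(\xi)(1-\xi)]=-\mathbb E[\xi I'(\xi)]<0.$$
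Apply this at the limiting value of $\beta$. By continuity in $\beta$, there are fixed $\lambda\in(0,\frac12]$ and $c_0>0$ such that $\phi(\lambda,y)\le\beta-2c_0$ for all $y\in[-1,1]$ and all large $d$.

The densities of the measures $\kappa$ are uniformly bounded. So the variables in (11) have uniformly bounded exponential moments of order $\frac12$. Bernstein's inequality gives $c_1>0$ such that, with $C^-=C_{(\beta-c_0)d}$,
$$\kappa^{\otimes d}\{x:(1-\lambda)x+\lambda y\notin C^-\}\le e^{-c_1d}\qquad\text{for every }y\in Q.$$
Fix $\eta>0$ with $4t\eta\le c_1$ for all large $d$, and put $C^+=C_{(\beta+\eta)d}$. By (7),
$$\mu(C^+)\le e^{-d\psi+t\eta d},\qquad\sup_{y\in Q}\mu\{x\in C^+:(1-\lambda)x+\lambda y\notin C^-\}\le e^{-d\psi+t\eta d-c_1d}. \tag{12}$$

**Step 2: almost all of $K$ lies in $C^+$.** Let $k=\lceil\sqrt d\rceil$, and let $\bar U$ be the average of $k$ independent copies of $U$. Chernoff's bound gives $\mathbb P(I(\bar U)\ge a)\le2e^{-ka}$. Integrating, $\mathbb Ee^{(k-1)I(\bar U)}\le2k$. Hence the probability that the average of some $k$ distinct points of $X_2$ lies outside $C^+$ is at most
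$$N^k(2k)^de^{-(k-1)(\beta+\eta)d}=\exp\big(d[\log(2k)+\beta-(k-1)\eta]\big)=o(1/M_*).$$

Suppose that all these averages lie in $C^+$. A probability vector with entries at most $1/k$ is a mixture of uniform vectors on $k$ indices. So $C^+$ contains every convex combination of $X_2$ whose weights are all at most $1/k$.

Triangulate $K$ using its own vertices. In each simplex, the points with some barycentric coordinate above $1/k$ occupy a fraction at most $(d+1)(1-1/k)^d=o(1)$ of the volume. With Lemma A.4, this gives
$$\mathbb E\mu(K\setminus C^+)=o(1/M_*). \tag{13}$$

**Step 3: no single sample point matters.** Let $K_j$ be the convex hull of $X_2\setminus\{y^{(j)}\}$, and put $E_j=(K\setminus K_j)\cap C^+$. The Efron–Stein inequality gives
$$\operatorname{Var}\mu(K\cap C^+)\le\mathbb E\sum_j\mu(E_j)^2.$$
By Carathéodory's theorem, each point belongs to at most $d+1$ of the sets $E_j$. Thus $\sum_j\mu(E_j)\le(d+1)\mu(C^+)$.

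By Lemma A.2, every $K_j$ contains $C^-$, except with probability at most $N\exp(-e^{cd})$. Suppose they all do, and let $x\in E_j$. Then $x$ lies on a segment from some $z\in K_j$ to $y^{(j)}$, so it lies between $z$ and $(1-\lambda)x+\lambda y^{(j)}$. Since $x\notin K_j$, the latter point is not in $K_j$, and hence not in $C^-$. The second bound in (12) therefore applies to $\mu(E_j)$. It follows that
$$\operatorname{Var}\mu(K\cap C^+)\le(d+1)\Big(e^{-2d\psi+2t\eta d-c_1d}+N\exp(-e^{cd})\Big)=o(M_*^{-2}).$$
Together with (13) and Lemma A.4, this proves the lemma. ∎

**Proof of Theorem 3.4.** Given $X_2$, the probability of separability is
$$(1-\mu(K))^M=e^{-AM/M_*},\qquad A=-M_*\log(1-\mu(K)).$$
By Lemma A.5 and $M_*\to\infty$, we have $A\to1$ in probability. Moreover, $\sup_{v\ge0}|e^{-av}-e^{-v}|\to0$ as $a\to1$. Bounded convergence gives the limit law, uniformly in $M$.

For $\beta\in(0,\beta_0)$, the second statement follows from $d^{-1}\log M_*\to\psi(\beta)$. The remaining cases follow because the probability is nonincreasing in $N$, and $\psi$ tends to $\infty$ at $0$ and to $0$ at $\beta_0$. ∎

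For the corollaries, note that $\psi'=-t$ implies
$$M_*(d,cN)\sim c^{-t}M_*(d,N) \tag{14}$$
uniformly for $c$ in compact subsets of $(0,\infty)$.

**Proof of Corollary 3.5.** Pass to a subsequence along which $N/M_*\to\ell\in[0,\infty]$. If $\ell=\infty$, split the sample into two halves. By Theorem 3.4 and (14), they are convexly separable with probability tending to zero. So the probability of convex position also tends to zero.

Suppose $\ell<\infty$. Let $V_n$ be the measure of the hull of the first $n$ points, and let $H_n$ count those among them that are not vertices of this hull. Then $\mathbb EH_n=n\,\mathbb EV_{n-1}$, so $\mathbb EH_N$ and $\mathbb EH_{N-1}$ both tend to $\ell$. Since $H_N\ge H_{N-1}$, we get $\mathbb P(H_N\ne H_{N-1})\to0$.

If the last point falls in the hull of the others, then $H_N=H_{N-1}+1$. By exchangeability and Lemma A.5, for every $k\ge1$,
$$k\,\mathbb P(H_N=k)=N\,\mathbb E\big[V_{N-1}\mathbf 1\{H_{N-1}=k-1\}\big]=\ell\,\mathbb P(H_N=k-1)+o(1).$$
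The variables $H_N$ are tight, and this recursion forces every limit law to be Poisson with mean $\ell$. Hence $\mathbb P(H_N=0)\to e^{-\ell}$. ∎

**Proof of Corollary 3.6.** By Proposition 2.2 in feature space, the data can be fit exactly when $\varphi(X_1)$ misses $\operatorname{conv}\varphi(X_2)$. Almost surely no sample coordinate vanishes.

Suppose that $\varphi(x)=\sum_j\lambda_j\varphi(y^{(j)})$ is a convex combination. Then equality holds in the triangle inequality in every coordinate. So each $y^{(j)}$ with $\lambda_j>0$ lies in the orthant of $x$. Conversely, $\varphi$ is linear on each orthant. Hence $\varphi(x)\in\operatorname{conv}\varphi(X_2)$ exactly when $x$ lies in the hull of the points of $X_2$ in its own orthant.

The orthants cut $Q$ into $2^d$ cubes. Since $2^{-d}N$ is exponentially large, Chernoff's bound shows that, with probability tending to one, each cube holds $(1+O(1/d))2^{-d}N$ points of $X_2$. Condition on such counts.

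The measure $V$ of the set $\{x:\varphi(x)\in\operatorname{conv}\varphi(X_2)\}$ is the average of the $2^d$ relative hull volumes. Each of these has the law of $\mu(K)$ for the corresponding count. Lemma A.5, (14) and the triangle inequality give $M_*(d,2^{-d}N)V\to1$ in conditional $L^1$, uniformly over the counts. The conclusion follows as in the proof of Theorem 3.4. ∎
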